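# The Highest Peak of the Multivariate Quantogram

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the maximum of $\sum_{j\le n}\cos\langle t,X_j\rangle$ over a cube of side $T_n\ge1$, placed sufficiently far out in the positive orthant. The $X_j$ are independent and identically distributed, with a polynomially decaying characteristic function and a finite moment of some positive order. No upper bound is imposed on $T_n$. We prove that random phases calibrate this maximum exactly in the limit. If $T_n\to\infty$ and second moments are finite, the maximum has an explicit Gumbel limit, and the recurrence time of $n$ rotators with such frequencies is asymptotically exponential. For tails of stable type, the Gumbel limit acquires a random shift when $n^{-1}\log T_n$ has a positive or infinite limit.

## 1. Introduction

Consider a sample $X=(X_1,\dots,X_n)$ of independent vectors in $R^d$, $d$ fixed, with common characteristic function $C$ and empirical characteristic function $C_n$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. A *window* is a closed cube with edges parallel to the axes. For a window $W_n$ of side $T=T_n\ge1$ put

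$$S_n(t)=n\operatorname{Re}C_n(t)=\sum_{j=1}^n\cos\langle t,X_j\rangle,\qquad M_n=\max_{t\in W_n}S_n(t).$$

When $d=1$, $(2/n)^{1/2}S_n$ is the cosine quantogram of Kendall [12]. He used its highest peak to judge whether measurements cluster near the multiples of an unknown unit. Kent [13] and Csörgő [5, 6] showed that on a fixed window, translated to infinity, the quantogram converges to a stationary Gaussian process. In [6] the same limit is also obtained by adding random phases. An unknown unit has to be sought over a long range, however, and these theorems do not give the law of $M_n$ when $T\to\infty$. Gaussian extreme value theory [15] cannot give it for all windows, since $M_n\le n$. Indeed, by Csörgő and Totik [7], even the uniform consistency of $C_n$ is lost in general unless $\log T=o(n)$.

Since $2(n-S_n(t))=\sum_j|e^{i\langle t,X_j\rangle}-1|^2$, the problem is also that of Poincaré recurrence for a linear flow on the $n$-torus. Kac [11] computed the mean frequency with which such a sum crosses a level. For fixed $n$ and shrinking targets, hitting times have limit laws described by random lattices [8, 10], and the short vectors of a random lattice become Poissonian in high dimension [17, 19]. This iterated limit does not reach targets of fixed relative size. For the related quantum problem with large $n$, bounds on the recurrence time are proved in [14] and large deviations are discussed in [2]. I know of no earlier limit law for $M_n$ beyond the range of Gaussian approximation.

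Sect. 2 states limit laws for $M_n$ that hold, under the decay and tail conditions given there, however fast $T$ grows. Sect. 3 proves an exponential law on windows longer than every power of $n$. Its main point is that arithmetic relations such as $t_0=t_1+t_2$ do not produce further high peaks. The division into free and resonant tuples follows the pattern of the moment methods in [17, 19] and [1]. Sect. 4 evaluates the intensity of the peaks by the change of measure of Siegmund and Yakir [18]. Sect. 5 treats short windows, proves the corollaries, and corrects a loglog law stated in [6]. Only the real part of the quantogram is considered.

The letters $K$ and $c$ denote positive constants that do not depend on $n$, $T$ or the parameter $\kappa$ below.

## 2. Limit Laws

Our standing conditions are

$$|C(t)|=O(|t|^{-\eta})\quad\text{and}\quad E|X_1|^\eta<\infty\quad\text{for some }0<\eta<1,\tag{2.1}$$

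$$W_n\subset[g_n,\infty)^d,\quad\text{where }|C(t)|\le1/n\text{ for }|t|\ge g_n.\tag{2.2}$$

They are stronger, quantitative forms of (8.1) and (8.2) of [6], together with a weak moment condition. A density is not required. We may always take $g_n=O(n^{1/\eta})$.

Let $\Phi_1,\Phi_2,\dots$ be independent uniform angles, independent of the sample, and put

$$M_n^*=\max_{t\in W_n}\sum_{j=1}^n\cos(\langle t,X_j\rangle+\Phi_j),\qquad p_n=P\{M_n^*>M_n\mid X\}.$$

**Theorem 2.1.** *Under* (2.1) *and* (2.2), *for every sequence $T_n\ge1$, $p_n$ converges in distribution to the uniform law on $[0,1]$.*

For the explicit laws we need the von Mises density $\varphi(\theta)=e^{\kappa\cos\theta}/I_0(\kappa)$, $\kappa>0$, taken relative to the uniform law on $\mathbb T=R/2\pi Z$. Let $r$ and $\sigma^2$ be the mean and variance of $\cos\theta$ under this density, and set

$$J=\kappa r-\log I_0(\kappa),\qquad w=(1+\kappa)^{1/2}.$$

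Both $r$ and $J$ increase with $\kappa$, and $E\sin^2\theta=r/\kappa$. Power series and Laplace's method give, uniformly in $\kappa$,

$$\sigma\asymp1-r\asymp r/\kappa\asymp w^{-2},\qquad e^J\asymp\varphi(0)\asymp w,\qquad r^2\asymp\min(J,1),\tag{2.3}$$

and, as $\kappa\to0$,

$$\kappa\sim2r,\qquad\sigma^2\to\tfrac12,\qquad J=r^2+r^4/4+O(r^6).\tag{2.4}$$

The tail condition is

$$1-\operatorname{Re}C(t)\sim\psi(t),\qquad t\to0,\tag{2.5}$$

where $\psi$ is continuous, positive off the origin, and homogeneous of degree $\alpha\in(0,2]$. Under (2.1), the case $\alpha=2$ is that of finite second moments. Every stable law not carried by a hyperplane satisfies (2.1) and (2.5).

If $\alpha<2$, then $\psi(t)=\int(1-\cos\langle t,x\rangle)\,\nu(dx)$ for a symmetric stable Lévy measure $\nu$. Let $(P_k)$ be a Poisson process with intensity $\nu$. For a process $\xi$ on $R^d$ put

$$\mathcal H(\xi)=E\Big[\sup_v e^{\xi(v)}\Big/\int e^{\xi(v)}\,dv\Big].$$

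Let $\xi_\psi$ be the Gaussian process with $\xi_\psi(0)=0$, mean $-\psi$, and $\operatorname{Var}(\xi_\psi(v)-\xi_\psi(v'))=2\psi(v-v')$. Then $\mathcal H(\xi_\psi)$ is Pickands' constant in the form of Dieker and Yakir [9].

**Theorem 2.2.** *Assume* (2.1), (2.2), (2.5) *and $T\to\infty$. If $\alpha<2$, assume also that $n^{-1}d\log T\to\gamma\in[0,\infty]$. With $\ell$ as below, let $\kappa=\kappa_n$ satisfy $nr^2\to\infty$ and*

$$\mu_n:=\frac{T^d\,e^{-nJ}}{\ell^d\,\kappa\sigma\sqrt{2\pi n}}\to\mu\in(0,\infty).\tag{2.6}$$

*Then for every real $a$*

$$P\{\kappa(M_n-nr)\le a\}\to E\exp(-\mu\mathcal He^{-a}),\tag{2.7}$$

*where $\ell$ and $\mathcal H\in(0,\infty)$ are as follows.*

(i) *If $\alpha=2$, then $\ell=(n\kappa r)^{-1/2}$ and $\mathcal H=(2\pi)^{-d/2}(\det EX_1X_1^{\top})^{1/2}$.*

(ii) *If $\alpha<2$ and $\gamma=0$, then $\ell=(n\kappa r)^{-1/\alpha}$ and $\mathcal H=\mathcal H(\xi_\psi)$.*

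(iii) *If $\alpha<2$ and $0<\gamma<\infty$, then $\ell=n^{-1/\alpha}$, and $\mathcal H$ is $\mathcal H(\xi)$, computed conditionally on $(P_k)$, for*

$$\xi(v)=\kappa_\gamma\sum_k\big[\cos(\theta_k+\langle v,P_k\rangle)-\cos\theta_k\big].$$

*Here $J(\kappa_\gamma)=\gamma$, and the $\theta_k$ are independent von Mises angles with parameter $\kappa_\gamma$, independent of $(P_k)$.*

(iv) *If $\alpha<2$ and $\gamma=\infty$, then $\ell=n^{-1/\alpha}\kappa^{-1/2}$ and $\mathcal H=(2\pi)^{-d/2}(\det\sum_kP_kP_k^{\top})^{1/2}$.*

*In* (iii) *and* (iv), *$\mathcal H$ is not almost surely constant.*

By (2.3) and continuity in $\kappa$, one can always arrange $\mu_n=1$ for large $n$. Taking logarithms in (2.6) shows that

$$nJ\sim d\log T,\qquad\text{and hence}\qquad w\ell\asymp(nr^2)^{-1/\alpha}.\tag{2.8}$$

Let $G$ be the centred stationary Gaussian field with covariance $\operatorname{Re}C$, and let $\Psi_T$ be the distribution function of its maximum on $[0,T]^d$. The first corollary shows that critical values taken from $G$ begin to fail when $\log T$ is of order $\sqrt n$.

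**Corollary 2.3.** *Assume* (2.1), (2.2), (2.5), *$T\to\infty$, and $n^{-1/2}d\log T\to c_*<\infty$. If $\Psi_T(u_n)\to p\in(0,1)$, then*

$$P\{(2/n)^{1/2}M_n\le u_n\}\to p^{\exp(-c_*^2/4)}.$$

**Corollary 2.4.** *Let $d=1$, and assume* (2.1) *and $EX_1^2<\infty$. Let $r=r_n\in(0,1)$ and $t_0>0$ satisfy $\sup_{t\ge t_0}\operatorname{Re}C(t)<\liminf r_n$, and let $\kappa,\sigma,J$ correspond to $r$. Then*

$$\frac{e^{-nJ}}{2\pi\sigma}\Big(\frac{r\,EX_1^2}{\kappa}\Big)^{1/2}\inf\{t\ge t_0:S_n(t)>nr\}$$

*converges in distribution to a standard exponential variable.*

Here $r_n$ may be constant, or may tend to $1$ at any speed.

## 3. Long Windows

### 3.1 The Exponential Law

In this section the $X_j$ are only assumed independent. Their characteristic functions $C^{(j)}$ may depend on $n$. We suppose that $0<\eta<1$ is fixed and that there are numbers $L\ge n$ and $0<g\le L$ with

$$\log L=o(\min(n,\log T)),\qquad P\{\max_j|X_j|>L\}\to0,\tag{3.1}$$

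$$|C^{(j)}(t)|\le L|t|^{-\eta}\ \text{ for all }t,\qquad|C^{(j)}(t)|\le n^{-1/2}\ \text{ for }|t|\ge g.\tag{3.2}$$

Let $\mathsf m$ be the uniform law on $\mathbb T^n$ and $S(\theta)=\sum_j\cos\theta_j$. For $x\in(R^d)^n$ write $sx=(\langle s,x_j\rangle)_{j\le n}$. Put $b=L^2$, $B=[0,b]^d$, and

$$f_x(\theta)=\max_{s\in B}S(\theta+sx),\qquad\lambda(y,x)=(T/b)^d\,\mathsf m\{f_x>y\}.$$

Let $M(W)$ and $M^*(W)$ denote the maxima over $W$ without and with random phases.

**Theorem 3.1.** *Assume* (3.1) *and* (3.2). *Let $q$ be fixed, and let $W^1,\dots,W^q\subset[g,\infty)^d$ be windows of side $T$ with disjoint interiors. Then*

(i) *the variables $\lambda(M(W^i),X)$ converge jointly to independent standard exponential variables;*

(ii) $\sup_y|P\{M(W^1)\le y\}-Ee^{-\lambda(y,X)}|\to0$;

(iii) $\sup_y|P\{M^*(W^1)\le y\mid X\}-e^{-\lambda(y,X)}|\to0$ *in probability.*

In the setting of Sect. 2, the hypotheses hold with $L=n^{2/\eta}$ whenever $\log T/\log n\to\infty$. Then $p_n=1-e^{-\lambda(M_n,X)}+o_P(1)$ by (iii), and (i) gives Theorem 2.1 for such windows.

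*Remark 3.2.* Very little randomness is needed. Theorem 3.1 applies to arbitrary vectors of length at most $L/2$, once independent uniform errors from $[0,L^{-1/4}]^d$ are added to them. On exponentially long windows these errors may be of size $e^{-o(n)}$.

### 3.2 The Base Level

Let $A$ be a large constant. Throughout Sect. 3, $\kappa$ is a solution of

$$T^dw^de^{-nJ}=L^A,\tag{3.3}$$

and $y_0=nr$. By (2.3) a solution exists, $nJ\sim d\log T$, and $w=T^{o(1)}$. Passing to subsequences, we assume that $\kappa$ is bounded or tends to infinity. Put

$$\delta=n^{-2}w^{-2},\qquad\varepsilon=n^{-4}w^{-1},\qquad h=\varepsilon/b.$$

The function $(n-S)^{1/2}$ is Lipschitz with constant $\sqrt n$ for the maximum norm, and $n-y_0\le Kn/w^2$. Hence, for large $n$,

$$\|\theta-\theta'\|=O(\varepsilon),\quad S(\theta)\ge y_0-\delta\quad\Longrightarrow\quad|S(\theta)-S(\theta')|\le\delta.\tag{3.4}$$

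**Lemma 3.3.** (a) *For $n>d$ the function $\lambda$ is continuous. Uniformly in $y$ and in $x$ with $\max|x_j|\le2L$,*

$$\lambda(y-\delta,x)\le(1+o(1))\lambda(y,x)+o(1).$$

(b) *If $A$ is large enough, $\lambda(y_0,X)\to\infty$ in probability.*

*Proof.* (a) Write $f=f_x$. At almost every $\theta$ we have $|\nabla f|^2=\sum_j\sin^2(\theta_j+\langle s,x_j\rangle)$, where $s$ is a maximizer. This vanishes only on a null set when $n>d$. So the level sets of $f$ are null, and $\lambda$ is continuous.

Let $\mathcal E=\{|\nabla f|<1/w\}$. Replace $s$ by a nearest point of $hZ^d\cap B$, a set of $L^{O(1)}w^d$ points. If $\theta\in\mathcal E$, then $\theta+sx$ lies within Euclidean distance $\pi/w$ of $\{0,\pi\}^n$. By the formula for the volume of a ball, (3.3) and (2.3),

$$T^d\mathsf m(\mathcal E)\le L^{O(1)}e^{nJ}\big(K/(w\sqrt n)\big)^n\to0.$$

The function $f(\theta)+|\theta|^2/2$ is convex on $R^n$, so $\Delta f\ge-n$ in the sense of distributions. Test this on $\mathbb T^n$ against $\chi(f)$, where $\chi$ rises linearly from $0$ to $1$ on $[y-\delta,y]$ and is constant on either side. We get

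$$\int_{\{y-\delta<f\le y\}}|\nabla f|^2\,d\mathsf m\le n\delta\,\mathsf m\{f>y-\delta\}.$$

Thus $\mathsf m\{y-\delta<f\le y\}\le\mathsf m(\mathcal E)+n^{-1}\mathsf m\{f>y-\delta\}$, which proves (a).

(b) For independent von Mises angles, the Berry–Esseen theorem gives $P\{0<S-nr\le K\sigma\}\ge cn^{-1/2}$. Since $\kappa\sigma\le K$, a change of measure gives

$$\mathsf m\{S>y_0\}\ge cn^{-1/2}e^{-nJ}.$$

The set $\{S>y_0\}$ lies in the cube $\|\theta\|\le K\sqrt n/w$.

Let $\epsilon_1=L^{-2/\eta}$. For a unit vector $v$, Esseen's concentration inequality and (3.2) give $P\{|\langle v,X_j\rangle|\le\epsilon_1\}\le KL\epsilon_1^\eta\le1/2$. Use independence and an $\epsilon_1/(2L)$-net of the sphere, which has $L^{O(1)}$ points. It follows that, with probability tending to one,

$$\epsilon_1|s|/2\le\max_j|\langle s,X_j\rangle|\le L|s|\qquad\text{for all }s.$$

Now let $s$ run through a lattice in $[0,1/(dL)]^d$ with spacing $K'\sqrt n/(\epsilon_1w)$, $K'$ large. The sets $\{S>y_0\}-sX$ are disjoint, and there are at least $w^dL^{-O(1)}$ of them. So $\lambda(y_0,X)\ge L^{A-O(1)}$, where the $O(1)$ does not depend on $A$. ∎

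### 3.3 Resonances

Choose $R$ with $\log(Lw)=o(\log R)$ and $\log R=o(\log T)$. A *block* is a translate $u+B$ contained in $[g,\infty)^d$. A tuple of blocks $u_1+B,\dots,u_m+B$ is *free* if

$$\Big|\sum a_iu_i\Big|\ge R^2\qquad\text{for all }a\in Z^m\text{ with }0<\|a\|\le R.$$

The empty tuple is free. For fixed $m$ and large $n$, any points $t_i\in u_i+B$ of a free tuple satisfy the same inequalities with $R^2/2$ in place of $R^2$.

**Lemma 3.4.** *Fix $m\ge0$, and let $t_1,\dots,t_m$ lie in the respective blocks of a free tuple. Let $\mathcal T$ be a set of $T^{o(1)}$ points of $hZ^d\cap[g,\infty)^d$, each at distance at least $g$ from $t_1,\dots,t_m$. Then*

$$\sum_{t_0\in\mathcal T}P\{S_n(t_i)>y_0-\delta,\ 0\le i\le m\}\le e^{-mnJ}L^{O(1)}(T^{-c}+0.96^n).$$

*Proof.* Since $\kappa\delta\le1$,

$$1\{S_n(t)>y_0-\delta\}\le e^{1-nJ}\prod_j\varphi(\langle t,X_j\rangle).\tag{3.5}$$

The Fourier coefficients $\rho_k=I_k(\kappa)/I_0(\kappa)$ of $\varphi$ are positive and strictly decreasing in $|k|$. Also $\rho_1=r$, $\sum\rho_k=\varphi(0)\le Kw$, and $\sum k^2\rho_k=\kappa\varphi(0)\le Kw^3$.

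For $a\in Z^{m+1}$ write $a\cdot t=\sum_{i=0}^ma_it_i$. Call $a$ *relevant* if $\|a\|\le\sqrt R/2$ and $|a\cdot t|<R$. In each Fourier expansion below, the other vectors contribute

$$O(w^{m+3}R^{-1}+w^{m+1}LR^{-\eta})=o(1/n).$$

By freeness, a relevant vector with $a_0=0$ is zero. If $a$ and $a'$ are relevant, then $a''=a_0'a-a_0a'$ has $a_0''=0$, $\|a''\|\le R$ and $|a''\cdot t|\le R^{3/2}$. Hence $a''=0$. So the nonzero relevant vectors, if there are any, are multiples of one primitive vector.

*Case 1: $\kappa$ is bounded.* Apply (3.5) at $t_1,\dots,t_m$, and tilt the law of each $X_j$ by $\prod_{i=1}^m\varphi(\langle t_i,X_j\rangle)$. Each normalizing constant is $1+o(1/n)$. Up to an error $o(1/n)$, the tilted mean of $\cos\langle t_0,X_j\rangle$ is

$$\operatorname{Re}\sum_{a:\,a_0=1}\rho_{a_1}\cdots\rho_{a_m}C^{(j)}(a\cdot t).$$

At most one term is relevant. If $(a_1,\dots,a_m)$ is zero or a signed coordinate vector, then $|a\cdot t|\ge g$ and the term is at most $n^{-1/2}=o(r)$. Otherwise it is at most $\max(r^2,\rho_2)\le(1-c)r$.

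By Hoeffding's inequality, the tilted probability of $S_n(t_0)>y_0-\delta$ is at most $e^{-cnr^2}$. Since $nr^2\asymp\log T$, summation over $\mathcal T$ finishes this case.

*Case 2: $\kappa\to\infty$.* Apply (3.5) at all $m+1$ points. The probability in question is at most $Ke^{-mnJ}\prod_je^{-J}Z_j$, where

$$Z_j=E\prod_{i=0}^m\varphi(\langle t_i,X_j\rangle).$$

If only zero is relevant, $Z_j\le2$. Otherwise let $a$ be the primitive vector and $s=a\cdot t$. Then

$$Z_j\le o(1)+\sum_{k\in Z}\rho_{ka_0}\cdots\rho_{ka_m}|C^{(j)}(ks)|.\tag{3.6}$$

If $|a|^2\le2$, then $|s|\ge g$, and so $Z_j=o(w)$. If $|a|^2\ge3$, then $a$ has three nonzero entries or an entry of modulus at least two. The sum is then at most $\max(\sum\rho_k^3,\sum\rho_{2k})$. By Laplace's method,

$$\sum\rho_k^3=(\varphi*\varphi*\varphi)(0)\sim\sqrt{2\pi\kappa/3},\qquad\sum\rho_{2k}=\tfrac12(\varphi(0)+\varphi(\pi))\sim\tfrac12\sqrt{2\pi\kappa},$$

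while $e^J\sim\sqrt{2\pi\kappa/e}$. As $\sqrt{e/3}<0.96$, we always have $e^{-J}Z_j\le0.96$ for large $n$.

This bound alone may not pay for the size of $\mathcal T$, so we need a second one. Put

$$z=\min\{w,\ \max(\|a\|,(w|s|)^\eta/L)\},$$

with $z=w$ if only zero is relevant. We have $\sum_{k\ge1}\rho_{k\|a\|}\le Kw/\|a\|$ and $\sum_{k\ge1}\rho_kk^{-\eta}\le Kw^{1-\eta}$. So (3.6) and (3.2) give $e^{-J}Z_j\le K/z$.

Apart from the factor $Ke^{-mnJ}$, the points with $z=w$ therefore contribute at most $T^{o(1)}(K/w)^n\le T^{o(1)}e^{-nJ/2}\le T^{-c}$.

Suppose next that $z<w$ and $2^l\le z<2^{l+1}$. There are $2^{O(l+1)}$ choices of $a$. For each of them, $a_0\ne0$, so $t_0$ lies in a ball of radius $(2^{l+1}L)^{1/\eta}/w$. Since $1/h=L^{O(1)}w$, there are $(2^lL)^{O(1)}$ such points $t_0$. Their total contribution is at most

$$\sum_{l\ge0}(2^lL)^{O(1)}\min(0.96,K2^{-l})^n\le L^{O(1)}0.96^n.\qquad∎$$

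### 3.4 Proof of Theorem 3.1

*Step 1: rounding.* We condition on a rounded sample, which determines $\lambda$ but leaves the distant phases random. Let $\chi(v)=\prod_{i\le d}(1-|v_i|)_+$. Given $X$, choose $x_1,\dots,x_n$ independently, with $x_j=hk$, $k\in Z^d$, having probability $\chi(X_j/h-k)$. Then $\|x_j-X_j\|\le h$, and the $X_j$ are independent given $x$.

The function $\chi$ is the characteristic function of a law that gives mass $O(1/v)$ to the outside of the ball of radius $v$. Consequently

$$|E\,e^{i\langle t,X_j\rangle}1\{x_j=hk\}|\le KL|t|^{-\eta}+K/(h|t|).$$

With probability tending to one, every $x_j$ has length at most $2L$ and takes a value of probability at least $h^dL^{-d-2}$. For such $x$,

$$|E(e^{i\langle t,X_j\rangle}\mid x)|\le(Lw)^{O(1)}|t|^{-\eta},\qquad|t|\ge1.\tag{3.7}$$

Also, by (3.4) and Lemma 3.3(a), uniformly in $y\ge y_0$,

$$\lambda(y,X)=(1+o(1))\lambda(y,x)+o(1).\tag{3.8}$$

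Fix $\lambda_1,\dots,\lambda_q>0$, and let $y_i=y_i(x)$ be the least solution of $\lambda(y_i,x)=\lambda_i$. By Lemma 3.3(b), all $y_i\ge y_0$ with probability tending to one. Call $x$ *good* if it has all these properties. We shall prove that

$$P\{M(W^i)\le y_i,\ 1\le i\le q\mid x\}\to e^{-\lambda_1-\dots-\lambda_q}\quad\text{in probability}.\tag{3.9}$$

*Step 2: free tuples.* Consider a deterministic family of blocks at mutual distances at least $g$. Assign to each block $U$ an index $i\le q$, and put $y_U=y_i$ and $\pi_U=\lambda_i(b/T)^d$. Suppose that $\sum\pi_U\to\Lambda\in[0,\infty)$. Call $U$ *high* if $M(U)>y_U$, and let $N_m$ count the ordered free $m$-tuples of high blocks.

Fix a good $x$ and a free tuple with corners $u_1,\dots,u_m$. By (3.7) and the Erdős–Turán–Koksma inequality, the conditional law of $(\langle u_i,X_j\rangle)_{i\le m}$ differs from the uniform law on $\mathbb T^m$ by $O(R^{-\eta})$ on every box. Partition $\mathbb T^m$ into equal boxes with side of order $\varepsilon$. Each box has $1+o(1/n)$ times its uniform probability. So each product of $n$ boxes has $1+o(1)$ times its uniform probability.

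Since $M(u+B)=f_X(uX)$, (3.4) places the conditional probability that all $m$ blocks are high between the two quantities

$$(1+o(1))\prod_U\mathsf m\{f_x>y_U\pm\delta\}.$$

By Lemma 3.3(a), both equal $(1+o(1))\prod_U\pi_U$.

A block *spoils* a free tuple if appending it destroys freeness. Its corner then lies within $R^2$ of one of $(2R+1)^{m+1}$ points. So only $T^{o(1)}$ blocks of the family spoil a given free tuple. It follows that, uniformly in good $x$,

$$E(N_m\mid x)\to\Lambda^m.\tag{3.10}$$

*Step 3: resonant tuples.* Let $N_m'$ count the free $m$-tuples of high blocks that are spoiled by a further high block, distinct from their members. For good $x$, a high block contains a point $t\in hZ^d$ with $S_n(t)>y_0-\delta$. By (3.3), the whole family contains at most $L^{O(1)}e^{nJ}$ points of $hZ^d$. Lemma 3.4 and (3.1) therefore give

$$E[N_m';\ x\text{ good}]\le L^{O(1)}(T^{-c}+0.96^n)\to0.\tag{3.11}$$

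Fix $k\ge1$. Let $\Omega$ be the event that there are fewer than $k$ high blocks and that together they form a free tuple. On $\Omega$, the sum $\sum_{m<k}(-1)^mN_m/m!$ is exactly the indicator that no block is high.

Off $\Omega$, that indicator is zero. Take any free $m$-tuple of high blocks, $m<k$, and append the other high blocks one at a time. We reach either a free $k$-tuple or a shorter free tuple that is spoiled. Thus, off $\Omega$,

$$N_m\le N_k/(k-m)!+\sum_{l<k}N_l'.$$

In all cases, therefore,

$$\Big|1\{\text{no block is high}\}-\sum_{m<k}\frac{(-1)^mN_m}{m!}\Big|\le\frac{2^kN_k}{k!}+e\sum_{l<k}N_l'.$$

Use (3.10) and (3.11), and then let $k\to\infty$. We obtain

$$P\{\text{no block is high}\mid x\}\to e^{-\Lambda}\quad\text{in }L^1.\tag{3.12}$$

*Step 4: filling the gaps.* For $u\in[0,b+g)^d$, take the blocks $u+(b+g)k+B$, $k\in Z^d$, that lie in some $W^i$, and give them the index $i$. Then (3.12) holds with $\Lambda=\sum\lambda_i$. This gives the upper bound in (3.9). The convergence is uniform in $u$, since it holds for every sequence of shifts.

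A point of $W^i$ at maximum-norm distance more than $b$ from the boundary lies in one of these blocks for a proportion $(b/(b+g))^d\to1$ of the shifts. The remaining boundary layers can be covered by a bounded number of separated families with $\Lambda=0$. Averaging over $u$ gives the lower bound in (3.9).

Assertions (i) and (ii) now follow from (3.8), (3.9) and monotonicity in $y$.

*Step 5: random phases.* Fix $n$, and let $u=(k,\dots,k)$ and $u'=(k^2,\dots,k^2)$ with $k\to\infty$. By (3.2), the triple $(X,uX,u'X)$ converges in law to $(X,\Phi,\Phi')$, where $\Phi$ and $\Phi'$ are uniform on $\mathbb T^n$ and the three components are independent. Apply (i) to $W^1+u$ and $W^1+u'$, with $k=k(n)$ sufficiently large.

By continuity of $\lambda$, two conditionally independent copies of $\lambda(M^*(W^1),X)$ then converge to independent exponential variables. Hence $P\{\lambda(M^*(W^1),X)\le v\mid X\}\to1-e^{-v}$ in $L^2$ for every $v>0$. Monotonicity gives (iii). ∎

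## 4. The Intensity of the Peaks

We prove Theorem 2.2 when $\log T/\log n\to\infty$. Now $\kappa$ and $\ell$ are those of that theorem, $L=n^{2/\eta}$ and $b=L^2$. By Theorem 3.1(ii), it suffices to show that $\lambda(nr+a/\kappa,X)$ converges in law to $\mu\mathcal He^{-a}$.

Under $P_\kappa$ let $\theta_1,\dots,\theta_n$ be independent with density $\varphi$. For $x\in(R^d)^n$ put

$$\xi_n(v)=\kappa[S(\theta+\ell vx)-S(\theta)],\qquad D(v)=-E_\kappa\xi_n(v)=\kappa r\sum_j(1-\cos\langle\ell v,x_j\rangle).$$

**Proposition 4.1.** *Let $x=x^{(n)}$ be deterministic, and let $c_0=10^{-3}$. Suppose that, for fixed $K$ and $\beta\in(0,2]$,*

$$D(v)\le K|v|^\beta\quad(|v|\le1),\qquad\sum_{v\in Z^d,\ \|v\|\le2b/\ell}(1+|v|)e^{-c_0D(v)}\le K.\tag{4.1}$$

*If the finite-dimensional distributions of $\xi_n$ under $P_\kappa$ converge to those of $\xi$, then $\xi$ has a continuous version, $0<\mathcal H(\xi)<\infty$, and*

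$$\lambda(nr+a/\kappa,x)\to\mu\mathcal H(\xi)e^{-a}.$$

*Proof.* Let $\zeta=\kappa(S(\theta)-nr)$. It has standard deviation $\tau=\kappa\sigma\sqrt n\asymp r\sqrt n\to\infty$, and a density $q_n$. For almost every $z$ define the finite measure

$$P^z=\sqrt{2\pi}\,\tau q_n(z)\,P_\kappa(\,\cdot\mid\zeta=z),$$

and write $P^z[\cdot]$ for its integral.

The variables $(\cos\theta_1-r)/\sigma$ have third absolute moments bounded in $\kappa$. Their densities are bounded in $L^{3/2}$ and precompact in $L^1$. So the Fourier proof of the local limit theorem for densities is uniform in $\kappa$. In particular $P^z[1]\to1$. Moreover, for every nonnegative function $Y$ of at most $2n/3$ of the angles,

$$P^z[Y]\le KE_\kappa Y\qquad\text{uniformly in }z,\tag{4.2}$$

because the contribution of the other angles to $\zeta$ has density at most $K/\tau$.

*Change of measure.* For $s\in B$ let

$$V_s=(B-s)/\ell,\qquad m_s=\max_{V_s}\xi_n\ge0,\qquad\Theta_s=e^{m_s}\Big/\int_{V_s}e^{\xi_n}.$$

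In the integral defining $\lambda$, insert

$$1=\int_B\frac{e^{\kappa S(\theta+sx)}}{\int_Be^{\kappa S(\theta+s'x)}ds'}\,ds$$

and replace $\theta+sx$ by $\theta$. This gives the identity

$$\frac{\lambda(nr+a/\kappa,x)}{\mu_n}=\frac1{b^d}\int_B\int_{-\infty}^\infty P^z\big[\Theta_se^{-z-m_s}1\{z+m_s>a\}\big]\,dz\,ds.\tag{4.3}$$

*Uniform bounds.* The product formula for $I_0$ shows that $u\mapsto\log I_0(\sqrt u)$ is concave. Therefore, for complex $\omega$,

$$E_\kappa e^{\kappa\operatorname{Re}(\omega(e^{i\theta_1}-r))}=e^{-\kappa r\operatorname{Re}\omega}\frac{I_0(\kappa|1+\omega|)}{I_0(\kappa)}\le e^{\kappa r|\omega|^2/2}.\tag{4.4}$$

Let $\tilde\xi=\xi_n+D$. Split the indices into two halves and use the Cauchy–Schwarz inequality, (4.2) and (4.4). For real $u$ we get

$$P^z\big[e^{u(\tilde\xi(v)-\tilde\xi(v'))}\big]\le Ke^{2u^2D(v-v')}.\tag{4.5}$$

For $v\in Z^d$ let $\Delta_v=v+[-2,2]^d$, and let $\omega_v$ be the Hölder seminorm of order $\beta/4$ of $\tilde\xi$ on $\Delta_v$. By (4.1), (4.5) and dyadic chaining, $P^z\{\omega_v>u\}\le Ke^{-cu^2}$.

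The function $\sqrt D$ is subadditive. So on $\Delta_v$ we have $D\ge0.9D(v)-K$, and the Hölder seminorm of $D$ is at most $K(1+D(v))$. Apply (4.5), with $v'=0$, to the event $\tilde\xi(v)\ge u/2+D(v)/5$. Together with the bound on $\omega_v$, this gives

$$P^z\{\max_{\Delta_v}\xi_n\ge u-D(v)/2\}\le Ke^{-(u+D(v))/200},\qquad u\ge0.\tag{4.6}$$

If $m_s$ is attained within maximum-norm distance $1$ of $v$, then $\max_{\Delta_v}\xi_n\ge0$. Hölder continuity near the maximizer then gives $\Theta_s\le K(1+\omega_v+D(v))^{4d/\beta}$. Summing over $v$, with (4.1), (4.6) and the Cauchy–Schwarz inequality, we find

$$P^z[\Theta_s^2]\le K,\qquad P^z\{m_s>u\}\le Ke^{-cu}.\tag{4.7}$$

So the integrand of (4.3) is at most $Ke^{-c|z|}$. Also, outside a set of $P^z$-measure $O(1/k)$, the cubes with $|v|>k$ do not carry the maximum and add only $O(1/k)$ to $\int_{V_s}e^{\xi_n}$.

*Removal of the conditioning.* A fixed linear combination of values of $\xi_n$ has the form $\Xi=\sum_j\Xi_j$, where

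$$\Xi_j=\kappa(a_j\cos\theta_j+a_j'\sin\theta_j),\qquad|a_j|\le K,\qquad\kappa r\sum_j(|a_j|+a_j'^2)\le K.$$

Fix $k\ge2$. There is a set of $\lfloor n/k\rfloor$ indices that contributes $O(1/k)$ to the last expression. By (4.4) and (4.2), its contribution to $\Xi$ has second moment $O(1/k)$ under both $P_\kappa$ and $P^z$.

Let $\Xi'$ and $\zeta'$ be the contributions of the other indices to $\Xi$ and $\zeta$. On those angles, the local limit theorem shows that $P^z$ has density $\sqrt k\exp(-k\zeta'^2/2\tau^2)+o(1)$ relative to $P_\kappa$, with a uniform error.

We claim that $\Xi'$ and $\zeta'/\tau$ are asymptotically independent under $P_\kappa$. Their joint characteristic function differs from the product of the marginal ones by at most the sum of the moduli of the covariances of the individual factors. The $j$th term of $\zeta/\tau$ has variance $1/n$ and is even in $\theta_j$. So only the even part $e^{i\kappa a_j\cos\theta_j}\cos(\kappa a_j'\sin\theta_j)$ of $e^{i\Xi_j}$ matters. Since $E_\kappa\sin^4\theta_j\le Kw^{-4}$, for fixed arguments the sum is at most

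$$\frac K{\sqrt n}\sum_j\big(\kappa\sigma|a_j|+\kappa^2w^{-2}a_j'^2\big)\le\frac K{r\sqrt n}\to0.$$

This proves the claim. Hence $P^z[e^{i\Xi}]=E_\kappa e^{i\Xi}+O(k^{-1/2})+o(1)$, and $\xi_n$ has the same finite-dimensional limits under $P^z$ as under $P_\kappa$.

The Hölder bounds give tightness on compact sets, and the distant cubes are negligible. If $s/b$ is a fixed interior point of the unit cube, $V_s$ exhausts $R^d$. So under $P^z$ the pair $(m_s,\Theta_s)$ converges in law to $(m,\Theta)=(\sup\xi,\ \sup e^\xi/\int e^\xi)$, with $m<\infty$ and $0<\Theta<\infty$. By (4.7) and dominated convergence, (4.3) tends to

$$\int E\big[\Theta e^{-z-m}1\{z+m>a\}\big]\,dz=e^{-a}\mathcal H(\xi).\qquad∎$$

*Proof of Theorem 2.2 for long windows.* Changing the signs of the $x_j$ alters neither $\lambda$ nor the law of $\xi_n$. In evaluating $\lambda$ we may therefore take $X_1$ symmetric.

For $\alpha<2$, (2.5) then says that $X_1$ is in the normal domain of attraction of the law with characteristic function $e^{-\psi}$. We use the classical consequences (see [16]): $P\{|X_1|>u\}=O(u^{-\alpha})$, and the points $n^{-1/\alpha}X_j$ together with the matrix $n^{-2/\alpha}\sum X_jX_j^\top$ converge in law to $(P_k)$ and $\sum P_kP_k^\top$. The latter matrix is nonsingular, because $\nu$ has infinite mass off every hyperplane through the origin.

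We first show that for $x=X$ the constants in (4.1) are bounded in probability. In cases (i), (iii) and (iv), use $D(v)\le|v|^2\kappa r\ell^2\sum|X_j|^2$. In case (ii) take $\beta=\alpha/2$. For $|v|\le1$,

$$D(v)\le2|v|^\beta\kappa r\sum_j\min(|\ell X_j|^2,|\ell X_j|^\beta),$$

and the coefficient of $|v|^\beta$ has mean $O(n\kappa r\ell^\alpha)=O(1)$.

For the second condition, let $N$ be the difference of two independent Poisson variables with mean $c_0\kappa r/2$. Then

$$Ee^{-c_0D(v)}=[E\,C(N\ell v)]^n,\qquad P\{|N|\ge w/2\}\ge cr^2,\qquad\max_kP\{N=k\}\le K/w.$$

By (2.1) and (2.5), $1-\operatorname{Re}C(t)\ge c\min(|t|^\alpha,1)$. With (2.8) this gives

$$Ee^{-c_0D(v)}\le\exp\{-c\min(|v|^\alpha,nr^2)\}.$$

As $nr^2/\log n\to\infty$, this bound suffices for $|v|\le n^{A'}$, with any fixed $A'$. For the remaining $v$ in (4.1) we have $w\ge|v|n^{-O(1)}$. If $A'$ is large, it follows that

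$$E|C(N\ell v)|\le K/w+K(w\ell|v|)^{-\eta}\le|v|^{-\eta/2}.$$

So the sum in (4.1) has bounded mean.

By passing to subsequences and using Skorohod's representation, we may assume that these constants are almost surely bounded, that the convergences in law used here hold almost surely, and that $\kappa$ has a limit in $[0,\infty]$. It remains to identify $\xi$.

*Suppose $\kappa\to0$.* Then $ED(v)\to\psi(v)$ and $\operatorname{Var}D(v)\le2\kappa r\,ED(v)\to0$. By equicontinuity we may assume $D\to\psi$ everywhere. The terms of $\xi_n(v)$ are bounded by $2\kappa$, and the covariance matrix of $(\cos\theta_j,\sin\theta_j)$ is asymptotic to $r/\kappa$ times the identity. Lindeberg's theorem gives $\xi=\xi_\psi$.

*Suppose $\alpha=2$ and $\lim\kappa>0$, or that we are in case* (iv). Then $\max|\ell X_j|\to0$ and $\kappa r\ell^2\sum X_jX_j^\top\to\Gamma$, where $\Gamma$ is the matrix in (i) or (iv). Write

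$$\xi_n(v)=-\kappa\sum_j\sin\langle\ell v,X_j\rangle\sin\theta_j-\kappa\sum_j(1-\cos\langle\ell v,X_j\rangle)\cos\theta_j.$$

The second term has mean tending to $-v^\top\Gamma v/2$ and variance tending to zero. The first is asymptotically Gaussian, jointly in $v$, with variance $v^\top\Gamma v$. For bounded $\kappa$ this is Lindeberg's theorem. For $\kappa\to\infty$ it holds because $\sqrt\kappa\sin\theta_j$ can be coupled with a standard normal variable with vanishing mean square error.

Thus $\xi(v)=\langle v,Z\rangle-v^\top\Gamma v/2$ with $Z\sim N(0,\Gamma)$. For $\alpha=2$ this is again $\xi_\psi$. A Gaussian integral gives $\mathcal H(\xi)=(2\pi)^{-d/2}(\det\Gamma)^{1/2}$.

*In case* (iii), $\kappa\to\kappa_\gamma$ by (2.8). The finitely many terms with $|\ell X_j|>\epsilon$ converge to the corresponding terms of the stated series. The other terms have total mean and variance at most $K|v|^2\sum|\ell X_j|^21\{|\ell X_j|\le\epsilon\}$ in modulus. This vanishes as $n\to\infty$ and then $\epsilon\to0$.

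Proposition 4.1 now proves (2.7) in all four cases.

For the last assertion, add to $(P_k)$ a point $P$ with $|P|\to\infty$. In case (iv), $\mathcal H$ then tends to infinity. In case (iii), continuity of $\xi$ and the Riemann–Lebesgue lemma show that $\mathcal H$ is multiplied by a factor tending to $e^{\kappa_\gamma}/I_0(\kappa_\gamma)>1$. But adding a point drawn from $\nu$, restricted to the outside of a ball and normalized, yields a law absolutely continuous with respect to that of $(P_k)$. So $\mathcal H$ cannot be almost surely constant. ∎

## 5. Short Windows and Consequences

We use the following results of Chernozhukov, Chetverikov and Kato.

**Theorem A** ([4], Proposition 2.1; [3], Theorems 2 and 3). *Let $Y$ be $n^{-1/2}$ times a sum of $n$ independent centred vectors in $[-3,3]^p$, $p\ge3$. Let $Z$ be a centred Gaussian vector with unit variances, whose covariances differ from those of $Y$ by at most $\Delta\in(0,1/2]$. Then, for all $u$ and $\epsilon>0$,*

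$$|P\{\max_kY_k\le u\}-P\{\max_kZ_k\le u\}|\le Kn^{-1/6}\log^{7/6}(pn)+K\Delta^{1/3}\log^{2/3}(p/\Delta),$$

$$P\{|\max_kZ_k-u|\le\epsilon\}\le K\epsilon\sqrt{\log p}.$$

**Lemma 5.1.** *Assume* (2.1), (2.2) *and $\log T\le\log^3n$. Then the distribution function of $(2/n)^{1/2}M_n$ is uniformly within $o(1)$ of $\Psi_T$. The conditional distribution function of $(2/n)^{1/2}M_n^*$ given $X$ is uniformly within $o_P(1)$ of $\Psi_T$. The largest jump of $\Psi_T$ tends to zero.*

*Proof.* Replace $W_n$ by a grid of mesh $n^{-A'}$, with $A'$ large. It has $p$ points, where $\log p=O(\log^3n)$. With probability tending to one, each of the three maxima changes by at most $n^{-1/2}$. For the two normalized sums this follows from $\max|X_j|\le n^{2/\eta}$. For $G$ it follows from Dudley's entropy bound, since $1-\operatorname{Re}C(t)\le K|t|^\eta$.

By (2.2), the means of $(2/n)^{1/2}S_n$ are $O(n^{-1/2})$, and its covariances are $\operatorname{Re}C(t-s)+O(1/n)$. Given $X$, the normalized sum with random phases is centred, with covariances $\operatorname{Re}C_n(t-s)$. By Hoeffding's inequality, these are all within $n^{-1/3}$ of $\operatorname{Re}C(t-s)$ on the grid, with probability tending to one. The two bounds of Theorem A give all the assertions. ∎

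*Completion of the proofs of Theorems 2.1 and 2.2.* By passing to subsequences, we need only consider $\log T\le\log^3n$. Theorem 2.1 then follows at once from Lemma 5.1.

For Theorem 2.2 we claim that if $T,u\to\infty$ and

$$(2\pi)^{-1/2}T^du^{2d/\alpha-1}e^{-u^2/2}\to\mu,\tag{5.1}$$

then, locally uniformly in $a$,

$$\Psi_T(u+a/u)\to\exp(-\mu\mathcal H(\xi_\psi)e^{-a}).\tag{5.2}$$

Put $r=u/\sqrt{2n}$. When $\log T\le\log^3n$, (2.4) shows that (5.1) is equivalent to (2.6), and Lemma 5.1 shows that (5.2) is equivalent to (2.7). But the claim does not involve $n$. We may therefore prove it with the auxiliary sample size $\lfloor\exp\sqrt{\log T}\rfloor$ and a window satisfying (2.2) for that size. Both Sect. 4 and Lemma 5.1 apply to this choice. So the claim holds, and it gives (2.7) for the original $n$. ∎

*Proof of Corollary 2.3.* By (5.2), $u_n$ satisfies (5.1) with $\exp(-\mu\mathcal H(\xi_\psi))=p$. In particular $u_n^2\sim2d\log T$. For $r=u_n/\sqrt{2n}$, (2.4) gives $nJ=u_n^2/2+c_*^2/4+o(1)$. Hence $\mu_n\to\mu e^{-c_*^2/4}$. Apply (2.7) with $a=0$. ∎

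*Proof of Corollary 2.4.* Let $\Lambda_n$ be the factor in front of the infimum. By (2.3) it is exponentially small. The interval $[t_0,g_n]$ has at most polynomial length. Hoeffding's inequality on a polynomial grid shows that, with probability tending to one, $S_n\le nr$ throughout this interval.

For $v>0$, take the window that starts at $\max(t_0,g_n)$ and ends at $v/\Lambda_n$. Then $\mu_n\mathcal H=T\Lambda_n\to v$. By Theorem 2.2(i), the probability that $S_n$ does not exceed $nr$ on this window tends to $e^{-v}$. ∎

*Remark 5.2.* Theorem 9.2 of [6] states a loglog law for $Q_n(t)=n^{1/2}C_n(t+t_n)$, $|t|\le1$. It cannot hold as stated. Take $d=1$, a standard normal sample, and $t_n=n^\epsilon$ with small $\epsilon>0$, as its hypotheses allow.

For $N\le n\le N+N^{1-\epsilon/2}$, the intervals $t_n+[-1,1]$ cover a window of length of order $N^{\epsilon/2}$. By Theorem 2.2, the maximum of $N^{-1/2}S_N$ on this window is asymptotic in probability to $(\tfrac\epsilon2\log N)^{1/2}$. By Hoeffding's inequality on a polynomial grid, $S_n-S_N=o_P(\sqrt N)$ there, uniformly in these $n$. Consequently

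$$\limsup_{n\to\infty}\ (\log n)^{-1/2}\sup_{|t|\le1}|Q_n(t)|>0\quad\text{a.s.}$$
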